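\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rd}{\mathrm d}

\title{Fixing Manifold Overfitting with Too Many Latent Dimensions:\\ Sharp Smoothness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-step generative models fit a density to the output of an encoder. They are safe from manifold overfitting when reconstruction is exact and the encoded data has a density. On a closed $d$-dimensional manifold these demands appear incompatible: exact continuous reconstruction needs a latent dimension $m>d$, and a smooth encoder then produces a singular distribution. We show that they are compatible, and determine the cost in smoothness. For every closed manifold that embeds in $\R^m$, we construct a H\"older encoder and a $C^{m-d}$ decoder which reconstruct exactly and give a bounded latent density. With a $C^{m-d+1}$ decoder no encoder can do this, even a discontinuous one. More generally, the H\"older exponents of the encoder and decoder are confined to a \emph{staircase} with corners $\big(\frac{d-r}{m-r},\frac{m-r}{d-r}\big)$, $r=0,\dots,d-1$. We attain the interior of the first and last steps on every such manifold, and the interior of the whole staircase when $d\le3$ and on tori of every dimension.
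\end{abstract}

\section{Introduction}

Let $\P^*$ be a distribution on a $d$-dimensional submanifold $\M\subset\R^D$. \citet{loaiza2022} showed that densities on $\R^D$ can reach unbounded likelihood under $\P^*$ while converging to the wrong distribution, and named this \emph{manifold overfitting}. Their remedy learns an encoder $g$ and a decoder $G$, fits a density to the encoded data by maximum likelihood, and decodes it. Their two-step correctness theorem justifies the remedy through two properties:
\begin{equation}\label{eq:two}
G(g(x))=x\quad\P^*\text{-almost surely},\qquad\qquad g_\#\P^*\ll\mu_m .
\end{equation}
Here $m$ is the latent dimension and $\mu_m$ is Lebesgue measure on $\R^m$. They prove that the first property implies the second if $m=d$, both maps are $C^1$, and $\P^*$ has a continuous positive density on $\M$.

These hypotheses force $\M$ to be diffeomorphic to an open subset of $\R^d$. They therefore exclude every \emph{closed} manifold (compact, without boundary), starting with the circle. Taking $m>d$ removes the topological obstruction, but the authors expect that overspecifying the dimension leaves manifold overfitting in place. This is so for $C^1$ encoders, whose images are null sets. Their framework is nonparametric, however, and \eqref{eq:two} makes sense for much rougher maps. We ask: \emph{can \eqref{eq:two} hold with $m>d$, and how smooth can $g$ and $G$ then be?}

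The answer is governed by the numbers
\begin{equation}\label{eq:br}
b_r=\frac{m-r}{d-r},\qquad\text{which satisfy}\qquad \frac md=b_0<b_1<\dots<b_{d-1}=m-d+1 .
\end{equation}
Our first result is an obstruction. If an $\alpha$-H\"older encoder and a $\beta$-H\"older decoder satisfy \eqref{eq:two}, then $\alpha\le1/b_r$ and $\beta<b_r$ for some integer $r$. Exponents $\beta>1$ count derivatives, so this is a restriction even on very smooth decoders.

Our second and main result is a matching construction for $\alpha<1/b_r$ and $\beta<b_r$. For $r\in\{0,1,d-1\}$ it works on every closed manifold that embeds in $\R^m$, whatever its topology or normal bundle. For the remaining $r$ it needs a local product structure, such as that of a torus. The resulting autoencoder depends only on $\M$, and it makes second-step maximum likelihood valid for all bounded densities on $\M$ at once.

Thus two-step correctness extends to all closed manifolds with continuous maps, and each derivative of the decoder costs one latent dimension. For $q\ge d$, the least latent dimension that allows a $C^q$ decoder is exactly $d+q$.

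\section{Related Work and Motivation}

\paragraph{Topology and latent dimension} \citet{kvalheim2024} show that continuous autoencoders with $m=d$ can be accurate outside a set of small measure, but cannot be uniformly accurate on a closed manifold. \citet{loaiza2024} interpret two-step models with imperfect reconstruction as approximately minimizing a Wasserstein distance. For $m>d$, \citet{rubenstein2018} observe that deterministic encoders curl the data manifold up in an attempt to fill the latent space. They recommend random encoders, which can fill the spare directions with noise; see also \citet{dai2019}. We keep the encoder deterministic and reconstruction exact, and determine when the curling can succeed.

\paragraph{Space-filling maps} \citet{osgood1903} constructed simple curves of positive area. \citet{oxtoby1941} showed that homeomorphisms can turn very general measures into Lebesgue measure, without quantitative regularity. \citet{assouad1983} and \citet{david1999} give embeddings with two-sided H\"older bounds, whose images have measure zero. Recently \citet{badger2026} and \citet{shchepin2026} solved a problem of Arnold by mapping cubes onto higher-dimensional cubes with exactly the optimal H\"older exponent. Such surjections cannot be injective, so they have no continuous decoder. Our maps lose an arbitrarily small amount in the exponent. In return they are injective, push volume to a bounded density, and have differentiable left inverses.

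\paragraph{Critical values} \citet{whitney1935} found a $C^1$ function that is nonconstant on an arc of critical points, by extending a very flat function from a fractal arc. Our decoders use his device. When $d-r$ divides $m-d$ and $\M$ is a torus, products of Osgood--Whitney curves already lead to the exponents in \eqref{eq:br}. Products cannot give noninteger $b_r$ or handle general manifolds, and these are the cases our construction adds. The obstruction combines a slicing argument with the H\"older form of the Morse--Sard theorem due to \citet{moreira2001}. We know of no earlier result on the joint regularity of the two maps in \eqref{eq:two}.

\paragraph{Techniques} We borrow three ideas. Folding a long rectangle into a short one is a standard device \citep[see][]{guth2005}. Building a map from ever finer volume-preserving maps follows \citet{anosov1970}. Staggering the boundaries of successive partitions, so that each point meets few of them, goes back to Kolmogorov and \citet{ostrand1965}.

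\section{Manifold Overfitting in Latent Space}

\subsection{An Illustrative Example}

We begin informally, with $\M$ a circle. No continuous autoencoder with $m=1$ reconstructs it exactly. With $m=2$ the identity does, but the encoded data still lies on a curve of zero area.

Now thicken the circle to an annulus. Inside it, lay a much longer and thinner annulus that winds back and forth and covers nearly all of the area. Repeat this indefinitely, with summable losses of area. The limit is a simple closed curve of positive area, and its natural parameterization $g$ pushes length to a bounded density. An arc of length $\epsilon^2$ is spread over a region of diameter roughly $\epsilon$. Hence $g$ is nearly $\frac12$-H\"older, while $g^{-1}$ varies by only about $\epsilon^2$ over a distance $\epsilon$. So $g^{-1}$ extends to a $C^1$ decoder whose derivative vanishes along the whole curve. Every data point is then a critical value of the decoder, which Sard's theorem forbids for $C^2$ maps from the plane to a curve.

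When $d>1$ there is a choice to make. We may leave $r$ directions of $\M$ alone and fold the other $d-r$ so that they fill the remaining $m-r$ latent dimensions. A larger $r$ makes the decoder smoother and the encoder rougher. This $r$ is the rank of the decoder's derivative, and the staircase arises because a rank must be an integer.

\subsection{The Latent Singularity Theorem}

Throughout, $d\ge1$, $\vol$ denotes Riemannian measure, and $0<\alpha\le1$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, a map is \emph{$\beta$-H\"older} if it and its first $k$ derivatives are bounded and its $k$th derivative is H\"older with exponent $\beta-k$. In particular, a $C^q$ map is locally $q$-H\"older.

\medskip\noindent\textbf{Definition 1 (Exact Pair):} Borel maps $g:\R^D\to\R^m$ and $G:\R^m\to\R^D$ form an \emph{exact pair} if $G(g(x))=x$ for $\P^*$-almost every $x$.

\medskip\noindent\textbf{Theorem 1 (Latent Singularity):} Let $\M\subset\R^D$ be a $C^1$ embedded submanifold of dimension $d<m$, and let $\P^*\ll\vol$. Let $(g,G)$ be an exact pair with $G$ locally $\beta$-H\"older. Then $g_\#\P^*$ is concentrated on a $\mu_m$-null set in each of the following cases:
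\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item $\beta\ge m-d+1$.
\item $g|_\M$ is locally $\alpha$-H\"older, and no $r\in\{0,\dots,d-1\}$ satisfies both $\alpha\le1/b_r$ and $\beta<b_r$.
\end{enumerate}

\noindent\textbf{Proof sketch:} If $\beta\ge b_{r-1}$, the Morse--Sard theorem forces the decoder to have rank at least $r$ at almost every code. Fixing $r$ of its coordinates cuts the latent space into slices of dimension $m-r$. Each slice receives only a $(d-r)$-dimensional slice of $\M$, which is too small to fill it unless $\alpha\le1/b_r$. App.~\ref{app:lower} has the full proof.

\paragraph{Singularity brings back overfitting} Suppose $g_\#\P^*$ is concentrated on a null set $Z$, and take any distribution $\P^\dagger\ll\P^*$. Let $q_t$ be the density of $g_\#\P^\dagger$ convolved with $\mathcal N(0,I_m/t)$. Choose open sets $O_t\supset Z$ with $\mu_m(O_t)\le2^{-t}$, and put
\[
p_t=\Big(1-\frac1t\Big)q_t+\frac{\mathbf 1_{O_t}}{t\,\mu_m(O_t)} .
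\]
Then $p_t\ge2^t/t$ on $Z$, so the second-step likelihood diverges. Yet the decoded models converge weakly to $\P^\dagger$, because $G$ is continuous.

\section{Fixing Manifold Overfitting Without Lowering the Dimension}

\subsection{The Overspecified Correctness Theorem}

\noindent\textbf{Definition 2 (Product Atlas):} A smooth atlas with coordinates $(u,w)\in\R^r\times\R^{d-r}$ is a \emph{product atlas of type $r$} if its transition maps are locally of the form $(u,w)\mapsto(u'(u),w'(w))$.

\medskip Every atlas has type $0$, and the torus has product atlases of all types.

\medskip\noindent\textbf{Theorem 2 (Overspecified Correctness):} Let $\M\subset\R^D$ be a closed smooth $d$-dimensional submanifold which admits a smooth embedding into $\R^m$. Let $r\in\{0,\dots,d-1\}$, and if $2\le r\le d-2$, assume that $\M$ has a product atlas of type $r$. For all $\alpha<1/b_r$ and $\beta<b_r$, there are an $\alpha$-H\"older map $g:\R^D\to\R^m$ and a $\beta$-H\"older map $G:\R^m\to\R^D$ such that:
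\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item $G(g(x))=x$ for every $x\in\M$.
\item $g_\#\vol$ has a bounded, compactly supported density with respect to $\mu_m$.
\end{enumerate}

\noindent\textbf{Proof sketch:} We repeatedly fold a tubular neighbourhood of $\M$ in $\R^m$ into itself. One fold lengthens a tangent direction by a factor $n$ and thins a normal direction by the same factor, with distortion independent of $n$. One \emph{level} folds each of the $d-r$ directions $w_i$ against each of the $m-d$ normal directions. This produces the exponent $b_r$ whether or not it is an integer. Folds in different charts do not match, so we switch them off near the seams. The resulting distortion does depend on $n$, but we move the seams from level to level, and each point meets them a bounded number of times. For $r=1$ and $r=d-1$, a Morse function supplies a product atlas away from finitely many points, which we treat by scaling. Apps.~\ref{app:fold}--\ref{app:upper} have the full proof.

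\paragraph{Correctness of the second step} Let $\P^*$ have a bounded density on $\M$. By part 2, $g_\#\P^*$ has a bounded, compactly supported density $p_Z^*$, so its entropy is finite. For a latent model $\P_Z$ with density $p_Z$, the likelihood gap
\[
\Delta=\mathbb E_{X\sim\P^*}[\log p_Z^*(g(X))]-\mathbb E_{X\sim\P^*}[\log p_Z(g(X))]
\]
therefore equals $\mathbb{KL}(g_\#\P^*\,\|\,\P_Z)$. Part 1 and Pinsker's inequality give $\mathrm{TV}(G_\#\P_Z,\P^*)\le\sqrt{\Delta/2}$. The likelihood is bounded above, and every maximizing sequence recovers $\P^*$ in total variation.

\paragraph{Manifolds with one chart} A compact smooth domain in $\R^d$ embeds in the $d$-torus, which embeds in $\R^{d+1}$. Composing with smooth maps, we obtain Theorem 2 for all $r$ and all $m>d$ on any data manifold diffeomorphic to such a domain.

\subsection{Sharp Thresholds}

\noindent\textbf{Corollary 1:} Let $\M$ be a closed smooth $d$-dimensional submanifold of $\R^D$, and let $\P^*$ have a continuous positive density on it. Consider continuous pairs $(g,G)$ satisfying \eqref{eq:two}.
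\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item If $\M$ embeds smoothly in $\R^m$, there is such a pair with a $\beta$-H\"older decoder if and only if $\beta<m-d+1$. The supremum of the H\"older exponents of the encoder over all such pairs is $d/m$.
\item For each integer $q\ge d$, the least $m$ for which there is such a pair with a $C^q$ decoder is $d+q$. For no $m$ is there such a pair with a $C^\infty$ decoder.
\end{enumerate}

\noindent\textbf{Proof:} Part 1 follows from Theorem 2 with $r=d-1$ and $r=0$, from Theorem 1, and from the bound $d/\alpha$ on the Hausdorff dimension of an $\alpha$-H\"older image of $\M$. For part 2, a continuous exact pair embeds $\M$ topologically in $\R^m$, so $m>d$ by invariance of domain. Theorem 1 then gives $q\le m-d$, which also excludes $C^\infty$ decoders. Conversely, $\M$ embeds smoothly in $\R^{d+q}$ by Whitney's embedding theorem, and part 1 applies with $q<\beta<q+1$. \qed

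\medskip When $d\le3$, Theorem 2 needs no product atlas, so the entire staircase is independent of the topology of $\M$. Table~\ref{tab} gives an example. The corners lie on the hyperbola $\alpha\beta=1$, but one cannot interpolate between them. For instance, $(\alpha,\beta)=(0.45,2.1)$ lies below the hyperbola and is impossible there.

\begin{table}[h]
\centering
\caption{Encoder exponents compatible with \eqref{eq:two} on any closed $3$-manifold, with $m=6$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Decoder & $\beta<2$ & $2\le\beta<5/2$ & $5/2\le\beta<4$ & $\beta\ge4$\\
\midrule
Attainable & $\alpha<1/2$ & $\alpha<2/5$ & $\alpha<1/4$ & none\\
Impossible & $\alpha>1/2$ & $\alpha>2/5$ & $\alpha>1/4$ & every Borel encoder\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions, Scope, and Limitations}

We have shown that two-step correctness survives an overspecified latent dimension, and thereby extends to every closed manifold. The decoder can have $m-d$ continuous derivatives and no more.

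The positive result is nonparametric in an essential way. Its encoders are necessarily not Lipschitz, so a finite network with Lipschitz activations can only approximate them. For any single such network, the expectation of \citet{loaiza2022} stands. We also make no claim that training finds these encoders.

Two cases remain undecided. The first is the edges $\alpha=1/b_r$ of the staircase, which our construction misses because it loses a constant factor at each level. The second is the steps $2\le r\le d-2$ on manifolds with no product atlas of type $r$.

\appendix

\section{Three Results from Analysis}

\noindent\textbf{Fact 1 (Morse--Sard):} Let $F:\R^m\to\R^d$ be locally $\beta$-H\"older with $\beta>1$, and let $s$ be an integer with $0\le s<d\le m$. Then $F(\{z:\operatorname{rank}DF(z)\le s\})$ has zero Hausdorff measure of dimension $s+(m-s)/\beta$. See \citet{moreira2001} and \citet[Theorem 1.1]{ferone2017}.

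\medskip\noindent\textbf{Fact 2 (Whitney Extension):} Let $\beta>0$, and let $f$ be a map between subsets of Euclidean spaces with $|f|\le L$ and $|f(z)-f(z')|\le L|z-z'|^\beta$. Then $f$ extends to the whole space with $\beta$-H\"older norm at most $CL$, where $C$ depends only on $\beta$ and the dimensions. This is \citet[Ch.~VI, Theorem 4]{stein1970} with all prescribed derivatives equal to zero.

\medskip\noindent\textbf{Fact 3 (Ball and Cube):} For each $c\ge1$ there is a bi-Lipschitz map $\psi$ from the closed unit ball of $\R^c$ onto $[0,1]^c$ with constant Jacobian \citep{griepentrog2008}.

\section{Proofs}

\subsection{Latent Singularity Theorem}\label{app:lower}

\noindent\textbf{Proof of Theorem 1:} Put $b_d=\infty$, and let $r\in\{0,\dots,d\}$ be least with $\beta<b_r$. The hypotheses say that either $r=d$, or $g|_\M$ is locally $\alpha$-H\"older with $(d-r)/\alpha<m-r$. If $r=0$, then $g(\M)$ has Hausdorff dimension at most $d/\alpha<m$ and we are done. So assume $r\ge1$, and hence $\beta\ge b_{r-1}>1$.

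Cover $\M$ by countably many relatively open sets $W$, on each of which some linear map $\Pi:\R^D\to\R^d$ is a chart. Fix one and put $F=\Pi\circ G$. The inequality $\beta\ge b_{r-1}$ is equivalent to $(r-1)+(m-r+1)/\beta\le d$. By Fact 1, $F$ maps $\{\operatorname{rank}DF<r\}$ to a $\mu_d$-null set. Since $\P^*\ll\vol$ and $F(g(x))=\Pi x$ almost surely, $g$ sends $\P^*$-almost every $x\in W$ into the Borel set
\[
Z=\{z\in\R^m:\ G(z)\in W,\ g(G(z))=z,\ \operatorname{rank}DF(z)\ge r\}.
\]
It remains to show that $\mu_m(Z)=0$.

For each set $I$ of $r$ coordinates of $\R^d$, let $O_I$ be the open set on which $F_I=\Pi_I\circ G$ is a submersion. These sets cover $Z$. For every $t\in\R^r$,
\[
Z\cap F_I^{-1}(t)\subset g\big(\{x\in W:\Pi_Ix=t\}\big).
\]
If $r=d$, the right side contains at most one point. Otherwise it has Hausdorff dimension at most $(d-r)/\alpha<m-r$. In both cases its $(m-r)$-dimensional Hausdorff measure is zero. The coarea formula for $F_I$ now gives $\mu_m(Z\cap O_I)=0$ for every $I$. \qed

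\subsection{Folding a Strip}\label{app:fold}

For real $\sigma\ge1$, define on $[0,\sigma]\times[0,1]$
\[
\phi_\sigma(s,t)=(s-\theta,\ t+\theta),\qquad\theta=\min\{\max\{s+t-1,0\},\ \sigma-1\}.
\]
Let $F_\sigma=\operatorname{diag}(1,1/\sigma)\circ\phi_\sigma\circ\operatorname{diag}(\sigma,1)$ on $[0,1]^2$. Extend $F_\sigma$ to $\R\times[0,1]$ so that it commutes with reflection in each line $\{j\}\times\R$, $j\in\mathbb Z$.

\medskip\noindent\textbf{Lemma 1:} Let $1\le\sigma\le n$.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item $\phi_\sigma$ is an area-preserving, $3$-bi-Lipschitz homeomorphism onto $[0,1]\times[0,\sigma]$.
\item $F_\sigma$ is an area-preserving, $3n$-bi-Lipschitz homeomorphism of each square $[j,j+1]\times[0,1]$, and it maps each wall $\{j\}\times(0,1)$ into itself.
\item $F_1$ is the identity, and $F_\sigma(s,t)$ is Lipschitz in $\sigma$ with a constant depending only on $n$.
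\end{enumerate}

\noindent\textbf{Proof:} The map $\phi_\sigma$ fixes the triangle $s+t\le1$ and translates the triangle $s+t\ge\sigma$ by $(1-\sigma,\sigma-1)$. It sends the parallelogram between them to the one with vertices $(1,0)$, $(1,\sigma-1)$, $(0,\sigma)$, $(0,1)$. These three images tile $[0,1]\times[0,\sigma]$. The linear part on the parallelogram is $\left(\begin{smallmatrix}0&-1\\1&2\end{smallmatrix}\right)$, which has determinant $1$ and singular values $\sqrt2\pm1$. Both rectangles are convex, so part 1 follows. Next, $F_\sigma(0,t)=(0,t/\sigma)$ and $F_\sigma(1,t)=(1,(t+\sigma-1)/\sigma)$. Hence the extension is continuous and part 2 holds. Part 3 is immediate from the formula. \qed

\subsection{Folding a Disc Bundle}\label{app:bundle}

Write $e=d-r$, $c=m-d$ and $b=b_r=(e+c)/e$. Let $X$ be a Riemannian $d$-manifold without boundary, and let $V\to X$ be a Euclidean vector bundle of rank $c$. We allow $X$ to be noncompact, since we will later remove points from $\M$.

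A \emph{uniform product atlas} consists of finitely many charts $U_1,\dots,U_J$, possibly disconnected, an orthonormal frame of $V$ over each, and Lipschitz functions $h_a:X\to[0,1]$ supported in $U_a$, such that:
\begin{enumerate}[label=(A\arabic*),topsep=2pt,itemsep=0pt]
\item The charts form a product atlas of type $r$.
\item In these charts the metric and its inverse are bounded. The metric, the changes of chart and the changes of frame have bounded derivatives of each positive order.
\item $\max_ah_a=1$ everywhere. For some $\delta>0$, the image of each $U_a$ in $\R^d$ contains the closed ball of radius $\delta$ about the image of each point of $\operatorname{supp}h_a$.
\end{enumerate}
These conditions make $X$ complete. Let $\pi:N\to X$ be the open unit disc bundle of $V$, with coordinates $(u,w,v)$, $|v|<1$, and identify $X$ with the zero section. Let $\mu$ be the measure on $N$ given by $\vol$ on the base and Lebesgue measure on the fibres. Let $d_0$ be the distance on $N$ defined in Step 1 below, which is locally comparable to Euclidean distance in these coordinates.

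\medskip\noindent\textbf{Lemma 2:} Given a uniform product atlas, $\alpha<1/b$ and $\beta<b$, there are an injective map $\gamma:X\to N$ and a constant $C_*$ such that:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item $\dist(\pi\gamma(x),x)\le1$, and $d_0(\gamma(x),\gamma(x'))\le C_*\dist(x,x')^\alpha$ whenever $\dist(x,x')\le1$.
\item $\gamma_\#\vol\le C_*\mu$.
\item Let $x_0\in\operatorname{supp}h_a$, and centre the chart $U_a$ at $x_0$. On the part of $\gamma(X)$ above the coordinate ball of radius $\delta/4$, we have $\gamma^{-1}(u,w,v)=(u,f(u,w,v))$ for some $f:\R^m\to\R^e$ of $\beta$-H\"older norm at most $C_*$.
\end{enumerate}

\noindent\textbf{Proof:} Fix $\tau\in(0,e)$ with
\begin{equation}\label{eq:tau}
\alpha\le\frac{e-\tau}{e+c},\qquad\beta\le\frac{e+c}{e+2\tau}.
\end{equation}
We will choose a large integer $n$, and then a large starting level $k_0$. Constants $C,C_0,C_1,C_2$ depend only on the atlas. Constants $C_n$ may also depend on $n$, and $C_*$ on $n$, $k_0$ and the exponents.

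\medskip\noindent\emph{Step 1: metrics.} Put
\[
A_k=n^{ck},\qquad B_k=n^{-ek},\qquad\lambda_k=B_k/A_k=n^{-(e+c)k}.
\]
Over each chart, consider the quadratic form
\begin{equation}\label{eq:form}
|\rd u|^2+A_k^2|\rd w|^2+B_k^2|\rd v|^2 .
\end{equation}
Under a change of chart, (A1) and (A2) give $|\rd u'|\le C|\rd u|$, $|\rd w'|\le C|\rd w|$ and $|\rd v'|\le|\rd v|+C(|\rd u|+|\rd w|)$. Since $B_k\le1\le A_k$, the forms \eqref{eq:form} agree on overlaps up to a factor $C$, independent of $n$ and $k$. Sum them with weights $h_a$, and let $d_k$ be the resulting length distance on $N$. Fibres have $d_k$-diameter at most $CB_k$. The projection $\pi$ is $C$-Lipschitz for $d_k$, and $|v|$ is $(C/B_k)$-Lipschitz.

We also use the fibre coordinate $y=\psi(v)\in(0,1)^c$ from Fact 3. Replacing $v$ by $y$ changes local distances by at most a factor $C$. In the coordinates $(u,w,y)$, the density of $\mu$ depends only on $(u,w)$, and its logarithm has bounded gradient.

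\medskip\noindent\emph{Step 2: staggered seams.} Let $\omega_k$ equal $0$ on $[0,\frac1{k+1}]$ and $1$ on $[\frac1k,1]$, and be affine in between. Put
\[
\chi_{k,a}=\omega_k(h_a)\prod_{a'<a}\big(1-\omega_k(h_{a'})\big).
\]
This function is $Ck^2$-Lipschitz and vanishes off $\operatorname{supp}h_a$. Call a level $k\ge2$ \emph{regular at $x$} if no $h_a(x)$ lies in $[\frac1{k+2},\frac1{k-1}]$. A number lies in at most four of these intervals, so \emph{at most $4J$ levels are irregular at any given point}.

Suppose $k$ is regular at $x$. On the ball of radius $C^{-1}k^{-2}$ about $x$, each $\omega_k(h_a)$ is identically $0$ or identically $1$, and at least one is $1$ by (A3). So on that ball exactly one $\chi_{k,a}$ equals $1$ and the others vanish.

\medskip\noindent\emph{Step 3: one fold.} Fix $k>k_0$, a chart $U_a$, indices $i\le e$ and $j\le c$, and a width $\ell\in[\lambda_k,\lambda_{k-1}]$. Regard $\sigma=1+(n-1)\chi_{k,a}$ as a function of $(u,w)$, extended by $1$ to $\R^d$. It is $Cnk^2$-Lipschitz by (A2) and (A3). The \emph{fold} $T$ replaces $(w_i/\ell,y_j)$ by $F_\sigma(w_i/\ell,y_j)$, with $\sigma$ evaluated at the input point, and keeps the other coordinates.

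Measure $(u,w,y)$ with weights $(1,A_k,B_k)$, and consider a slab in which $w_i/\ell$ lies between consecutive integers. If $\sigma$ were constant, Lemma 1 would make $T$ volume-preserving and $C_n$-bi-Lipschitz on this slab. Changing $\sigma$ by $\eta$ moves the output by at most $C_nB_k|\eta|$. So the variation of $\sigma$ changes each difference $T(z)-T(z')$ by at most $C_nk^2B_k$ times the distance from $z$ to $z'$. For large $k_0$, it follows that $T$ is $C_n$-bi-Lipschitz on each slab. Its Jacobian is within $C_nk^2B_k$ of $1$ almost everywhere, since for fixed $(u,w)$ the creases of $F_\sigma$ involve at most two values of $y_j$.

The open slabs and the walls between them are each mapped into themselves. Thus $T$ is injective, and it is open by invariance of domain. Splitting short segments at the walls shows that $T$ and $T^{-1}$ are locally $C_n$-Lipschitz. Moreover, $T$ moves $w_i$ by at most $\ell<\delta$ and is the identity above the complement of $\operatorname{supp}h_a$. It therefore extends by the identity to an injective open map $N\to N$. Its Jacobian with respect to $\mu$ is at least $1-C_nk^2B_k$.

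\medskip\noindent\emph{Step 4: one level.} List the $ec$ pairs $(i,j)$ in any order, and let $\Phi_{k,a}=T_1\circ\dots\circ T_{ec}$ be the composition of the corresponding folds. We choose their widths as follows. On the target of $T_1$, give $u$ weight $1$, every $w_i$ weight $A_{k-1}$, and every $y_j$ weight $B_{k-1}$. Suppose the target of the fold $(i,j)$ has weight $A$ on $w_i$ and $B$ on $y_j$. Take $\ell=B/(nA)$, and on its source replace these two weights by $nA$ and $B/n$. The source is the target of the next fold in the list. Each $i$ occurs $c$ times and each $j$ occurs $e$ times. So the source of $T_{ec}$ has weights $(1,A_k,B_k)$, and all widths lie in $[\lambda_k,\lambda_{k-1}]$.

Where $\sigma\equiv n$ and $0\le w_i\le\ell$, the fold reads as follows in the weighted coordinates:
\[
\frac Bn\Big(\frac{nw_i}\ell,\ y_j\Big)\longmapsto\frac Bn\,\phi_n\Big(\frac{nw_i}\ell,\ y_j\Big).
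\]
The other slabs are reflections of this one. Hence, where $\sigma\equiv n$, the fold is locally $3$-bi-Lipschitz \emph{for every $n$}.

Let $S_k$ multiply $v$ by $1-k^{-2}$, and define, for $k_0\le k<K$,
\[
\Phi_K=S_K\circ\Phi_{K,1}\circ\dots\circ\Phi_{K,J},\qquad\Psi_{k,K}=\Phi_{k+1}\circ\dots\circ\Phi_K,\qquad\Psi_{k,k}=\mathrm{id}.
\]
These maps are injective and open. Each $\Phi_k$ is locally $C_n$-bi-Lipschitz from $d_k$ to $d_{k-1}$. Suppose $k$ is regular at $x$ and the base point stays in the ball of Step 2 while $\Phi_k$ is applied. Then only one chart acts, with $\sigma\equiv n$, and the local constant improves to some $C_0\ge1$ independent of $n$. Now fix $n\ge2$ with $n^\tau\ge C_0$.

\medskip\noindent\emph{Step 5: many levels.} A fold of level $k$ moves the base point along a segment of length at most $C\lambda_{k-1}$. On this segment $\rd u=0$ in every chart, by (A1). Summing a geometric series gives:
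\begin{equation}\label{eq:drift}
\text{under }\Psi_{k,K}\text{, the base point follows a path of length at most }C\lambda_k\text{ with }\rd u=0 .
\end{equation}
Take $k_0$ so large that $C\lambda_{k-1}<C^{-1}k^{-2}$ for all $k>k_0$. When $\Psi_{k,K}$ is applied to $z$, the improved constant $C_0$ is then available at every level that is regular at $\pi z$. At most $4J$ levels are not, so
\begin{equation}\label{eq:bilip}
\Psi_{k,K}:(N,d_K)\to(N,d_k)\text{ is locally }L_K\text{-bi-Lipschitz, with }L_K=C_nn^{\tau K}.
\end{equation}
As $d_K$ is a length distance, $\Psi_{k,K}$ is also globally $L_K$-Lipschitz. The Jacobian of $\Phi_k$ is at least $1-Ck^{-2}-C_nk^2B_k$, and these losses are summable. For large $k_0$, injectivity and the area formula thus give
\begin{equation}\label{eq:jac}
(\Psi_{k,K})_\#\mu\le2\mu .
\end{equation}

\noindent\emph{Step 6: the limit.} Let $z,z'$ lie in the same fibre. By \eqref{eq:drift} and $A_K\lambda_K=B_K$, we have $d_K(\Phi_{K+1}z,z')\le CB_K$. Hence
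\[
d_k(\Psi_{k,K+1}z,\ \Psi_{k,K}z')\le CL_KB_K\le C_nn^{-(e-\tau)K}.
\]
For $K>k$, the images lie in the complete set $\{|v|\le1-(k+1)^{-2}\}$. So $\Psi_{k,K}$ converges uniformly as $K\to\infty$ to a map $\gamma_k\circ\pi$ with values in that set. Put $\gamma=\gamma_{k_0}$. By continuity and \eqref{eq:drift}, for all $k\ge k_0$,
\begin{equation}\label{eq:tail}
\gamma=\Psi_{k_0,k}\circ\gamma_k,\qquad d_k(\gamma_k(x),x)\le C_1B_k .
\end{equation}
If $x\ne x'$, then $d_k(x,x')\ge C^{-1}\dist(x,x')>2C_1B_k$ for large $k$. So $\gamma_k(x)\ne\gamma_k(x')$, and $\gamma$ is injective. Part 2 follows from \eqref{eq:jac} and Fatou's lemma, applied to nonnegative continuous test functions.

The first claim of part 1 follows from \eqref{eq:drift}. For the second, note that $d_0$ and $d_{k_0}$ agree up to a factor $C_*$. If $\lambda_{k+1}<\dist(x,x')\le\lambda_k$ with $k\ge k_0$, then $d_k(x,x')\le CB_k$. By \eqref{eq:tail}, \eqref{eq:bilip} and \eqref{eq:tau},
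\[
d_0(\gamma(x),\gamma(x'))\le C_*n^{-(e-\tau)k}\le C_*\lambda_k^\alpha\le C_*\dist(x,x')^\alpha .
\]
Distances between $\lambda_{k_0}$ and $1$ are handled by subdividing a geodesic.

\medskip\noindent\emph{Step 7: the inverse.} Let $x,x'$ lie in the coordinate ball of radius $\delta/2$ about $x_0$, and suppose $\eta=|w(x)-w(x')|>0$. A path in $N$ from $x$ to $x'$ either stays above the coordinate ball of radius $\delta$ or leaves it. Therefore
\[
d_k(x,x')\ge C^{-1}\min\{A_k\eta,\ \delta\}.
\]
Let $k\ge k_0$ be least with $\eta\ge C_2\lambda_k$, so that $\eta\le C_*\lambda_k$. If $C_2$ and $k_0$ are large, then $d_k(x,x')\ge(2C_1+1)B_k$. By \eqref{eq:tail}, $d_k(\gamma_k(x),\gamma_k(x'))\ge B_k$.

Let $O$ be the open $d_k$-ball about $\gamma_k(x)$ of radius $R=C^{-1}(k+1)^{-2}B_k<B_k$. For suitable $C$ its closure in $N$ is compact, because $|v|\le1-(k+1)^{-2}$ at the centre. Write $\Psi=\Psi_{k_0,k}$. By injectivity, every path from $\gamma(x)$ to $\gamma(x')$ leaves the open set $\Psi(O)$. Its first exit point lies in the compact set $\Psi(\overline O)$. The part of the path up to that point is thus the image of a path from $\gamma_k(x)$ to $\partial O$, which has $d_k$-length at least $R$. By \eqref{eq:bilip} and \eqref{eq:tau},
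\[
d_{k_0}(\gamma(x),\gamma(x'))\ge R/L_k\ge C_*^{-1}n^{-(e+2\tau)k}\ge C_*^{-1}\lambda_k^{1/\beta}.
\]
We conclude that
\begin{equation}\label{eq:flat}
|w(x)-w(x')|\le C_*\,d_0(\gamma(x),\gamma(x'))^\beta .
\end{equation}

Finally, suppose $\gamma(x)$ lies above the coordinate ball of radius $\delta/4$. For large $k_0$, \eqref{eq:drift} shows that $x$ lies in the ball of radius $\delta/2$ and that $u(\gamma(x))=u(x)$. Above the smaller ball, $d_0$ is at most $C$ times Euclidean distance in $(u,w,v)$. Part 3 now follows from \eqref{eq:flat} and Fact 2, applied to $f=w\circ\gamma^{-1}$. \qed

\subsection{Overspecified Correctness Theorem}\label{app:upper}

\noindent\textbf{Proof of Theorem 2:} Embed $\M$ in $\R^m$, and let $V$ be its normal bundle. A tubular neighbourhood identifies the open disc bundle of radius $2$ in $V$ with an open subset of $\R^m$. It suffices to find an injective $\alpha$-H\"older map $g$ from $\M$ into the unit disc bundle such that $g_\#\vol$ has bounded density, and such that $g^{-1}$ has a $\beta$-H\"older extension with values in $\R^D$ near each point of $g(\M)$. Indeed, Fact 2 then extends $g$ to $\R^D$. Since $g(\M)$ is compact, a finite smooth partition of unity combines the local extensions into $G$.

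\medskip\noindent\emph{Case 1: $\M$ has a product atlas of type $r$.} This includes $r=0$. By compactness we may shrink finitely many charts to obtain a uniform product atlas on $X=\M$. Take $g=\gamma$ from Lemma 2. Parts 1 and 2 give the H\"older and density bounds. For a local extension of $g^{-1}$, compose the map $(u,f)$ of part 3 with a smooth map $\R^d\to\R^D$ that agrees with the inverse chart on the ball of radius $\delta/2$.

\medskip\noindent\emph{Case 2: $d\ge2$ and $r\in\{1,d-1\}$.} Take a Morse function on $\M$, and let $X$ be the complement of its finitely many critical points. Around these points choose disjoint balls with coordinates $\zeta\in\R^d$ in which the function is a constant plus a quadratic form. Fix an orthonormal frame of $V$ over each ball, and a metric on $\M$ that is Euclidean in $\zeta$ near each critical point. Let $\rho:X\to(0,1]$ be smooth and equal to $|\zeta|$ near the critical points. Give $X$ this metric multiplied by $\rho^{-2}$.

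The level sets and the gradient lines are complementary foliations of $X$, of dimensions $d-1$ and $1$. They give product charts of type $d-1$ and, with their roles exchanged, of type $1$. Near a critical point, both foliations and the metric are invariant under $\zeta\mapsto\zeta/2$. Cover a small dyadic annulus about each critical point by finitely many small product charts with cutoff functions, and transport these to all smaller annuli by this dilation. The copies of a chart whose dilation indices agree modulo $3$ are disjoint. After translating their coordinates apart, we may count them as one chart. Adding finitely many charts for the compact remainder of $X$ gives a uniform product atlas. Let $\gamma$ be the map from Lemma 2.

Let $\Theta$ be a homeomorphism of $\M$ that is radial in each ball, is the identity outside the balls, is a diffeomorphism of $X$, and equals $|\zeta|^{b-1}\zeta$ near each critical point. Let $S(x,v)=(x,\rho(x)v)$. Define
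\[
g=S\circ\gamma\circ\Theta^{-1}\quad\text{on }X,
\]
and send each critical point to itself in the zero section. This map is injective. Away from the critical points, the required properties follow as in Case 1.

Near a critical point, use data coordinates $\zeta$ and latent coordinates $z=(\zeta,v)$. On the annulus $|\zeta|\asymp\epsilon=2^{-j}$, rescaled to unit size, $\Theta$ is $\epsilon^b$ times a fixed smooth embedding and $S$ is $\epsilon$ times a fixed smooth embedding. Part 1 of Lemma 2 gives $|g(\zeta)|\asymp|\zeta|^{1/b}$. All implied constants below are independent of $j$.

For the encoder, let $|\zeta'|\le|\zeta|\asymp\epsilon^b$. If $|\zeta-\zeta'|\le|\zeta|/2$, then part 1 of Lemma 2 and $\alpha b<1$ give
\[
|g(\zeta)-g(\zeta')|\lesssim\epsilon\big(|\zeta-\zeta'|/\epsilon^b\big)^\alpha\le|\zeta-\zeta'|^\alpha .
\]
Otherwise $|g(\zeta)-g(\zeta')|\lesssim\epsilon\lesssim|\zeta-\zeta'|^{1/b}\lesssim|\zeta-\zeta'|^\alpha$.

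For the density, $\Theta$ scales volume by a factor comparable to $\epsilon^{bd}$, and $S$ by one comparable to $\epsilon^m$. By part 2 of Lemma 2, the density of $g_\#\vol$ on $|z|\asymp\epsilon$ is $O(\epsilon^{bd-m})$. This is bounded because $b\ge m/d$.

For the decoder, patch the boundedly many extensions from part 3 of Lemma 2 that meet each annulus, using a partition of unity invariant under the dilation. On $g(\M)\cap\{\epsilon/2\le|z|\le2\epsilon\}$ this gives $g^{-1}(z)=\epsilon^bH_j(z/\epsilon)$, where the maps $H_j:\R^m\to\R^d$ have uniformly bounded $\beta$-H\"older norms. Take a smooth $\kappa$ supported in $\{1/2\le|z|\le2\}$ with $\sum_{j\in\mathbb Z}\kappa(2^jz)=1$ for $z\ne0$. For large $j_0$, consider
\[
\sum_{j\ge j_0}2^{-jb}\,\kappa(2^jz)\,H_j(2^jz).
\]
The $j$th term has $\beta$-H\"older norm $O(2^{-j(b-\beta)})$. Since $\beta<b$, the series converges in that norm. Its sum vanishes at $0$ and agrees with $g^{-1}$ on $g(\M)$ near $0$. Composing it with a smooth extension of the inverse chart gives the required local extension. \qed

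\end{document}
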